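\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\title{Estimating Network Formation Games with Fixed Effects When the Information Structure Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\textbf{Abstract}}
This paper studies a network formation game with fixed effects in which the researcher does not know what agents know about one another. Agents may receive public and private signals about each other's fixed effects, and neither the signals nor their distributions are observed. From one network of $n$ agents, I construct a two-step estimator and a confidence set. The first step predicts each link from other links, and the second solves a linear program. The set has finite-sample coverage under every information structure without aggregate surprise. This includes all pairwise signal structures when interactions are moderate. Under an observable overlap condition, the set shrinks at rate $n^{-1/2}+\kappa$, where $\kappa$ is the unknown amount of private information per pair. Hidden public information does not affect the rate, and I show that the rate is minimax optimal. The set also shrinks to a point when agents hold any amount of private information, provided that each signal is a fixed function of the two agents' latent types.

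\section{Introduction}

The value of a link depends on what the other person will do. She may or may not return the link, and she may have many friends or few. Her behavior depends in turn on traits, such as sociability, that the researcher does not see. A model with both strategic interactions and unobserved heterogeneity must therefore say who knows these traits.

Wu (2024) assumes that each agent's fixed effect $A_i$ is known to that agent alone. Beliefs about others then depend only on the observed attributes $X$, and links follow
\begin{equation}\label{wu}
G_{ij}=\one\{\E[Z_{ij}\mid X]'\beta_0+A_i+\varepsilon_{ij}\ge0\},
\end{equation}
where $Z_{ij}$ collects covariates and statistics of other agents' links. With discrete attributes and a symmetric equilibrium, beliefs can be estimated by cell frequencies. The resulting estimator has rate $n^{-1/2}$, or $N^{-1/4}$ in the number $N$ of ordered pairs.

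In most applications, agents know more about each other than the researcher does, and they do not all know the same things. Breza, Chandrasekhar and Tahbaz-Salehi (2018) find that villagers' knowledge of other people's relationships is limited and highly localized. I therefore study
\begin{equation}\label{rule}
G_{ij}=\one\{\E[Z_{ij}\mid\F_i]'\beta_0+A_i+\varepsilon_{ij}\ge0\},
\end{equation}
where the information sets $\F_i$ are unknown. Cell frequencies no longer estimate anybody's beliefs. There are three main findings.

First, a single confidence set covers $\beta_0$ in finite samples whatever the information structure, provided that each agent's forecast errors average out across partners. I derive this last property from primitives.

Second, the price of not knowing the information structure can be determined exactly, up to constants. Suppose interactions are moderate and an overlap condition holds. Then the minimax rate is $n^{-1/2}+\kappa$, where $\kappa$ is the mean squared distance between private and public beliefs about a fixed effect. The estimator and the confidence set attain this rate without knowledge of $\kappa$. For example, if each agent has private information about $k$ unknown acquaintances, the minimax rate is $n^{-1/2}+k/n$. Wu's rate cannot be improved even in model (\ref{wu}), and it survives exactly as long as $k=O(\sqrt n)$.

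Third, the obstacle to point identification is pair-specific noise in the signals. If what $i$ learns about $j$ is any fixed function of their latent types, the confidence set shrinks to $\beta_0$ even though $\kappa$ does not vanish. This happens in cases where the distribution of any one agent's choices and regressors leaves an interval of parameters unidentified.

Leung (2015) and Ridder and Sheng (2020) developed two-step estimation of network games in which all shared payoff information is observed by the researcher. Graham (2017) allows fixed effects without strategic interactions. Gao, Li and Xu (2026) allow both, and obtain bounds as well as point identification in special cases. Gao and Li (2026) give finite-sample inference from one network without fixed effects. In the last two papers agents respond to the realized network. Each of the strategic models thus fixes the information structure. Weak assumptions on information are studied by Grieco (2014), and by Magnolfi and Roncoroni (2023) and Gualdani and Sinha (2019), who build on Bergemann and Morris (2016). These authors use many independent markets or decision makers. Song (2014) bounds forecast errors in one large game by concentration, as I do, but excludes network formation and parametrizes the heterogeneity.

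The closest antecedents of my moment conditions are Dickstein and Morales (2018) and, especially, Porcher, Morales and Fujiwara (2024). The latter bound the logit odds by a tangent line, at a point that depends on variables the agent is assumed to know. My moments rescale that tangent inequality. After rescaling, the point of tangency no longer multiplies the forecast error, so the agent need not know it and it can be learned from the rest of the network. This is what makes the inequalities tight. The idea that the choices of many agents reveal their common expectations appears in Kalouptsidi, Scott and Souza-Rodrigues (2021). The first step uses standard tools, namely cross-fitting (Chernozhukov et al., 2018) and spectral matrix estimation (Chatterjee, 2015).

Section 2 presents the game and Section 3 the procedure. Section 4 gives the upper and lower bounds, Section 5 works through an example, and Section 6 concludes. The longer proofs are in the Appendix.

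\section{The Model}

There are $n\ge3$ agents and $N=n(n-1)$ ordered pairs. The researcher observes attributes $X=(X_1,\dots,X_n)$, which need not be discrete, and the directed network $G$. Agents choose their outgoing links simultaneously. Agent $i$ receives
\[
U_i=\sum_{j\ne i}G_{ij}(Z_{ij}'\beta_0+A_i+\varepsilon_{ij}),\qquad
Z_{ij}=\Big(W_{ij}',\ G_{ji},\ \tfrac1{n-2}\sum_{k\ne i,j}G_{jk},\ \tfrac1{n-2}\sum_{k\ne i,j}G_{ki}G_{kj}\Big)',
\]
where $W_{ij}=w(X_i,X_j)$ for a known function $w$. The blocks of $\beta=(\beta_1',\beta_2,\beta_3,\beta_4)'$ measure homophily, reciprocity, popularity and the effect of common followers. Any block may be omitted. Wu's specification omits the last. Put $\Gamma(\beta)=|\beta_2|+|\beta_3|+2|\beta_4|$ and $\Lambda(x)=e^x/(1+e^x)$.

\begin{assumption}\label{a1}
(a) Agent $i$ observes $\varepsilon_i=(\varepsilon_{ij})_{j\ne i}$ and a $\sigma$-field $\F_i$ with respect to which $X$ and $A_i$ are measurable. (b) The $\varepsilon_{ij}$ are i.i.d.\ with distribution function $\Lambda$ and are independent of $\mathcal H=\F_1\vee\dots\vee\F_n$. (c) $\|W_{ij}\|\le\bar w$, $|A_i|\le\bar a$ and $\beta_0\in\mathbb B$, for known constants $\bar w,\bar a$ and a known compact box $\mathbb B$ containing zero.
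\end{assumption}

In a Bayesian Nash equilibrium, links satisfy (\ref{rule}). Write
\[
\bar Z_{ij}=\E[Z_{ij}\mid\F_i],\qquad u_{ij}=\bar Z_{ij}'\beta_0+A_i,\qquad p_{ij}=\Lambda(u_{ij}).
\]
Given $\mathcal H$, links are independent with probabilities $p_{ij}$. Fix $\tau$ such that $|Z_{ij}'\beta|+\bar a\le\tau$ for all networks and all $\beta\in\mathbb B$. A \emph{structure} consists of a parameter, a joint distribution of attributes, fixed effects and information, and an equilibrium.

One network contains only one draw of any shock that surprises an agent about all her partners at once. The next assumption excludes such shocks.

\begin{assumption}\label{a2}
\textbf{(No Aggregate Surprise)} There is a known $V$ such that, for every $i$, every vector $b$ and all $\F_i\vee\sigma(\varepsilon_i)$-measurable weights $h_j\in[-1,1]$,
\[
\E\Big[\Big(\sum_{j\ne i}h_j(Z_{ij}-\bar Z_{ij})'b\Big)^2\Big]\le V^2\|b\|^2(n-1).
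\]
\end{assumption}

The leading case is a \emph{pairwise signal structure}. Everybody observes a public signal $S$ that includes $X$. Given $S$, the types $\xi_1,\dots,\xi_n$ are independent with arbitrary distributions, and $A_i$ is a function of $(S,\xi_i)$. Agent $i$ observes $\xi_i$ and a signal about each other agent:
\[
s_{ij}=\sigma_{ij}(S,\xi_i,\xi_j,\eta_{ij}),\qquad \F_i=\sigma\big(S,\xi_i,(s_{ij})_{j\ne i}\big).
\]
The noise terms $\eta_{ij}$ are i.i.d.\ uniform, and $\eta$, $\varepsilon$ and $(S,\xi)$ are independent. All variables take values in standard Borel spaces. The researcher knows neither the functions $\sigma_{ij}$ nor the distributions, and sees no part of $S$ except $X$. So $S$ may contain reputations, an acquaintance graph, or a device that selects the equilibrium. Two special cases will be used.

In a \emph{benchmark} structure, which is the setting of (\ref{wu}), $S=X$, the signals $s_{ij}$ are constant, and $X_i\in\{1,\dots,T\}$ for a fixed $T$. Given $X$, agents with $X_i=s$ draw $A_i$ from a common distribution $F_s$. The equilibrium is symmetric, so that $u_{ij}=\theta_{X_iX_j}+A_i$ for numbers $\theta_{st}$ that may depend on $X$.

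In an \emph{anonymous} structure, the $\xi_i$ are i.i.d.\ and $S=(S_1,\dots,S_n)$. Here $A_i$ and $S_i$ are functions of $\xi_i$, $S_i$ includes $X_i$, and $s_{ij}=\sigma(\xi_i,\xi_j,\eta_{ij})$. These functions, the type distribution and $\beta_0$ do not depend on $i$, $j$ or $n$. The structure is \emph{noise-free} if $\sigma$ does not depend on $\eta_{ij}$. For instance, each agent may know the fixed effects of those close to her in a latent social space.

Throughout, $\lambda\in(0,1)$ is fixed. I call interactions \emph{moderate} if $\Gamma(\beta_0)\le4\lambda$.

\begin{lemma}\label{surprise}
Under Assumption \ref{a1}, a pairwise signal structure satisfies Assumption \ref{a2} with $V=3/(1-\lambda)$ in each of two cases. (a) Interactions are moderate. The equilibrium then exists and is unique. (b) The signals $s_{ij}$ are constant, with any $\beta_0$ and any equilibrium.
\end{lemma}

\section{Estimation}

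For real numbers $a$ and $t$, define
\begin{align*}
m^+_{ij}(\beta,a,t)&=G_{ij}(Z_{ij}'\beta+a-t-1)+(1-G_{ij})e^{t},\\
m^-_{ij}(\beta,a,t)&=(1-G_{ij})(t-Z_{ij}'\beta-a-1)+G_{ij}e^{-t}.
\end{align*}
The number $t$ is a guess at the unobserved index $u_{ij}$. Let $\psi(x)=e^x-1-x\ge0$.

\begin{lemma}\label{identity}
Let $f_{ij}=(Z_{ij}-\bar Z_{ij})'\beta_0$ be the forecast error. For every $t$,
\begin{align*}
m^+_{ij}(\beta_0,A_i,t)&=p_{ij}\psi(t-u_{ij})+G_{ij}f_{ij}+(G_{ij}-p_{ij})(u_{ij}-t-1-e^t),\\
m^-_{ij}(\beta_0,A_i,t)&=(1-p_{ij})\psi(u_{ij}-t)-(1-G_{ij})f_{ij}+(G_{ij}-p_{ij})(u_{ij}-t+1+e^{-t}).
\end{align*}
\end{lemma}
\begin{proof}
Substitute $Z_{ij}'\beta_0+A_i=u_{ij}+f_{ij}$. In the terms without $f_{ij}$, write $G_{ij}=p_{ij}+(G_{ij}-p_{ij})$ and use $1-p_{ij}=p_{ij}e^{-u_{ij}}$.
\end{proof}

In each identity, the first term is nonnegative and of second order in the error of the guess. The second has mean zero by rational expectations and does not involve $t$. The third has mean zero whenever $t$ is independent of $\varepsilon_{ij}$ given $\mathcal H$. Hence $t$ may use data that agent $i$ never saw. Any such guess gives a valid inequality, and a good guess gives nearly an equality.

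\medskip\noindent\textbf{First step.} Assign each ordered pair to a fold $\chi_{ij}\in\{0,1\}$ by independent fair coins. A \emph{predictor} is an array $\hat p_{ij}\in[\Lambda(-\tau),\Lambda(\tau)]$ in which $\hat p_{ij}$ depends only on $X$, $\chi$ and the links in the fold not containing $(i,j)$. I use two predictors. Each fits a matrix to fold $v$, clips its entries to this interval, and uses them for the other fold.

The \emph{spectral} predictor takes the best approximation of rank at most $r=\lceil\sqrt n\rceil$, in Frobenius norm, to the matrix with entries $2G_{ij}\one\{\chi_{ij}=v\}$ and zero diagonal.

The \emph{least squares} predictor fits a game without private signals. Let $\Gamma(\beta)\le4\lambda$, and let $F=(F_1,\dots,F_n)$ be distributions on $[-\bar a,\bar a]$, one for each agent. Define $\theta(\beta,F)$ as the solution of
\begin{align}\label{public}
\theta_{ij}={}&W_{ij}'\beta_1+\int\Big[\beta_2\Lambda(\theta_{ji}+a)+\frac{\beta_3}{n-2}\sum_{k\ne i,j}\Lambda(\theta_{jk}+a)\Big]dF_j(a)\notag\\
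&+\frac{\beta_4}{n-2}\sum_{k\ne i,j}\int\Lambda(\theta_{ki}+a)\Lambda(\theta_{kj}+a)\,dF_k(a).
\end{align}
Since $\Lambda'\le1/4$, the right side is a contraction with modulus $\lambda$ in the maximum norm. Put $m=\lceil n^{1/4}\rceil$. Let $\mathbb A_m$ and $\mathbb B_m$ be smallest $1/m$-nets of $[-\bar a,\bar a]$ and $\{\beta\in\mathbb B:\Gamma(\beta)\le4\lambda\}$. Let $\mathcal D$ be the set of arrays $\Lambda(\theta_{ij}(\beta,F)+a_i)$ with $\beta\in\mathbb B_m$, $a_i\in\mathbb A_m$, and each $F_j$ an average of $m$ point masses in $\mathbb A_m$. The fit minimizes $\sum_{\chi_{ij}=v}(G_{ij}-P_{ij})^2$ over $P\in\mathcal D$.

\medskip\noindent\textbf{Second step.} For each $i$, partition the other agents into a fixed number of cells $J_{i1},\dots,J_{iL}$, using only $X$. With finitely many attribute values, take $J_{i\ell}=\{j\ne i:X_j=\ell\}$. Write $[x]_\pm=\max(\pm x,0)$. For a predictor $\hat p$, set
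\begin{align*}
M^\pm_{i\ell}(\beta,a)&=\frac1{n-1}\sum_{j\in J_{i\ell}}m^\pm_{ij}\big(\beta,a,\Lambda^{-1}(\hat p_{ij})\big),\\
Q_n(\beta;\hat p)&=\frac1n\sum_i\min_{a\in\mathbb R}\sum_\ell\Big([M^+_{i\ell}(\beta,a)]_-+[M^-_{i\ell}(\beta,a)]_-\Big).
\end{align*}
Let $Q_n(\beta)$ be the average of this criterion over the two predictors. The estimator and the confidence set are
\[
\hat\beta\in\arg\min_{\beta\in\mathbb B}Q_n(\beta),\qquad
CS_n=\Big\{\beta\in\mathbb B:Q_n(\beta)\le\frac{K}{\sqrt{\alpha(n-1)}}\Big\},
\]
where $K=2L(V\max_{\beta\in\mathbb B}\|\beta\|+1+2\tau+e^\tau)$. The moments are affine in $(\beta,a)$, so $\hat\beta$ solves a linear program and $CS_n$ is a polytope.

\section{Asymptotic Analysis}

Unless stated otherwise, $C$ denotes a constant that depends only on $(\bar w,\bar a,\mathbb B,\tau,\lambda,V,L,\alpha)$. In particular, it does not depend on $n$ or on the information structure.

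\begin{theorem}\label{coverage}
\textbf{(Coverage)} Under Assumptions \ref{a1} and \ref{a2}, $\Pr(\beta_0\in CS_n)\ge1-\alpha$ for every $n$. This holds for any choice of predictors.
\end{theorem}

Precision requires variation in the regressors. Define
\begin{gather*}
B^+_{i\ell}(b,a)=\frac1{n-1}\sum_{j\in J_{i\ell}}G_{ij}(Z_{ij}'b+a),\qquad
B^-_{i\ell}(b,a)=\frac1{n-1}\sum_{j\in J_{i\ell}}(1-G_{ij})(Z_{ij}'b+a),\\
H_n(b)=\frac1n\sum_i\min_{a\in\mathbb R}\sum_\ell\Big([B^+_{i\ell}(b,a)]_-+[B^-_{i\ell}(b,a)]_+\Big),\qquad
\hat c_n=\min_{\|b\|=1}H_n(b).
\end{gather*}

\begin{assumption}\label{a3}
\textbf{(Overlap)} $\Pr(\hat c_n\ge c_0)\to1$ for some $c_0>0$.
\end{assumption}

The statistic $\hat c_n$ is a function of the data. Agent $i$ contributes to $H_n(b)$ when the mean of $Z_{ij}'b$ over her non-links in some cell exceeds its mean over her links in some cell. So overlap asks that differences between cells outweigh the selection on hidden information within cells.

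In a benchmark there is no such selection, and the usual rank condition suffices. Say that a sequence of benchmarks satisfies the \emph{rank condition} if, with probability tending to one, the smallest eigenvalue of
\[
\Sigma_n=\frac1N\sum_{i\ne j}(\bar Z_{ij}-\bar Z_{i\cdot})(\bar Z_{ij}-\bar Z_{i\cdot})',\qquad \bar Z_{i\cdot}=\frac1{n-1}\sum_{j\ne i}\bar Z_{ij},
\]
is at least some $c_1>0$. Let $\bar H_n$ be $H_n$ with $(p_{ij},\bar Z_{ij})$ in place of $(G_{ij},Z_{ij})$.

\begin{lemma}\label{overlap}
(a) Under Assumptions \ref{a1} and \ref{a2}, $\E\sup_{\|b\|=1}|H_n(b)-\bar H_n(b)|\le Cn^{-1/2}$.

(b) Let a sequence of benchmarks satisfy the rank condition. There are $c_0,\epsilon>0$, depending only on $c_1$ and the fixed constants, such that Assumption \ref{a3} holds for it. Assumption \ref{a3} also holds for every sequence of structures with the same law of $(X,A)$ in which $N^{-1}\sum_{i\ne j}|p_{ij}-\Lambda(\theta_{X_iX_j}+A_i)|\le\epsilon$ with probability tending to one.
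\end{lemma}

Section 5 gives a design in which overlap holds for all information structures. Now let
\[
D_n=\sup\big\{\|\beta-\beta_0\|:\beta\in CS_n\cup\{\hat\beta\}\big\},
\]
and let $\Delta_n$ be the smaller of the two prediction errors $N^{-1}\sum_{i\ne j}\E(\hat p_{ij}-p_{ij})^2$.

\begin{theorem}\label{radius}
\textbf{(Precision)} Under Assumptions \ref{a1} and \ref{a2}, $\E[\hat c_nD_n]\le C(n^{-1/2}+\Delta_n)$. This holds for any choice of predictors.
\end{theorem}

It is the squared prediction error that enters the bound. To control it in a pairwise signal structure, define
\begin{align*}
\kappa_n&=\frac1N\sum_{i\ne j}\E\sup_a\big|\Pr(A_j\le a\mid\F_i)-\Pr(A_j\le a\mid S)\big|^2,\\
\nu_n&=\frac1N\sum_{i\ne j}\E\operatorname{Var}(p_{ij}\mid\xi_i,\xi_j).
\end{align*}
The quantity $\kappa_n$ measures private information and involves only first-order beliefs. It is zero when agents learn about each other only from $S$, however informative $S$ is. Suppose agents receive signals about $k$ others on average, chosen independently of types given $S$. Then $\kappa_n\le k/(n-1)$.

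\begin{theorem}\label{main}
\textbf{(Rates and Point Identification)} Let Assumption \ref{a1} hold.

(a) In every pairwise signal structure with moderate interactions,
\[
\E[\hat c_nD_n]\le C(n^{-1/2}+\kappa_n).
\]

(b) In every anonymous structure with moderate interactions, $\E[\hat c_nD_n]\le C\nu_n+o(1)$. If the structure is noise-free, then $\nu_n\to0$, so $D_n\xrightarrow{p}0$ under Assumption \ref{a3}.

(c) In every benchmark with $n\ge T^2$, moderate or not, $\E[\hat c_nD_n]\le Cn^{-1/2}$.
\end{theorem}

The researcher does not need to know which case applies, since the same set $CS_n$ is used in all of them. This gives part (b) a strong meaning. Suppose the truth is noise-free and has overlap. Take any other structure that satisfies Assumptions \ref{a1} and \ref{a2}, noisy or not, and that generates the same law of the data for all $n$. By Theorem \ref{coverage} its parameter is covered by a set that shrinks to $\beta_0$, so it equals $\beta_0$.

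Neither term in part (a) can be improved.

\begin{theorem}\label{lower}
\textbf{(Lower Bounds)} Take a sequence of benchmarks that satisfies Assumption \ref{a1} and the rank condition, with fixed $\beta_0\in\operatorname{int}\mathbb B$ and fixed $F_1,\dots,F_T$. The constants $c,\delta_0>0$ below may depend on this sequence.

(a) Suppose $\Gamma(\beta_0)>0$ and each $F_s$ has at least $2T+1$ support points. For large $n$ there is another benchmark, with parameter $\beta^{(n)}\to\beta_0$ and $\|\beta^{(n)}-\beta_0\|\ge cn^{-1/2}$, whose law of $(X,G)$ is within $1/2$ of the original in total variation.

(b) Suppose $\beta_{03}=\beta_{04}=0$, $0<|\beta_{02}|<4\lambda$, and no $F_s$ is degenerate. Let $0<\delta\le\delta_0$. For every $\beta$ with $\beta_3=\beta_4=0$ and $\|\beta-\beta_0\|\le c\delta$, there is a pairwise signal structure $\mathcal S(\beta,\delta)$ with parameter $\beta$ and moderate interactions. In it, each agent receives a signal about each other agent with probability $\delta$, so $\kappa_n\le\delta$. For every $n$, the law of $(X,G)$ under $\mathcal S(\beta,\delta)$ does not depend on $\beta$.

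All these structures satisfy Assumption \ref{a3} with a common $c_0$, uniformly in $\beta$ and $\delta$.
\end{theorem}

\begin{corollary}\label{minimax}
\textbf{(Minimax Rate)} Suppose some sequence of benchmarks meets the conditions of both parts of Theorem \ref{lower}. Let $\mathcal P_n(\kappa)$ be the class of pairwise signal structures with moderate interactions that satisfy Assumption \ref{a1}, $\kappa_n\le\kappa$ and $\Pr(\hat c_n<c_0)\le0.01$. There are $c',C'>0$ such that, for all large $n$ and all $\kappa\in[0,1]$,
\begin{align*}
\sup_{\mathcal P_n(\kappa)}\Pr\big(D_n>C'(n^{-1/2}+\kappa)\big)&\le0.02,\\
\inf_{\tilde\beta}\sup_{\mathcal P_n(\kappa)}\Pr\big(\|\tilde\beta-\beta_0\|\ge c'(n^{-1/2}+\kappa)\big)&\ge1/4.
\end{align*}
The infimum is over all estimators, including those that use $\kappa$.
\end{corollary}
\begin{proof}
The first line follows from Theorem \ref{main}(a) and Markov's inequality. For the second, apply Theorem \ref{lower}(a) if $\kappa\le n^{-1/2}$, and Theorem \ref{lower}(b) with $\delta=\delta_0\kappa$ otherwise. This gives two members of the class whose parameters are at least $2c'(n^{-1/2}+\kappa)$ apart and whose laws are within $1/2$ in total variation. The two error probabilities of any estimator then sum to at least $1/2$.
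\end{proof}

\section{An Example}

Let the $X_i$ be i.i.d.\ uniform on $\{1,2\}$, and take $Z_{ij}=G_{ji}$, $\mathbb B=[0,1]$ and $\lambda=1/4$. Suppose $A_i\in[-3,-2]$ when $X_i=1$, and $A_i\in[1,2]$ when $X_i=2$. Allow any pairwise signal structure.

Whatever agents know, $\bar Z_{ij}\le\Lambda(-1)<0.27$ when $X_j=1$, and $\bar Z_{ij}\ge\Lambda(1)>0.73$ when $X_j=2$. For $b=\pm1$ and any $a$, there is therefore a cell on which $\bar Z_{ij}b+a$ has constant sign and absolute value at least $0.23$. Hence
\[
\bar H_n(\pm1)\ge0.23\,\Lambda(-3)\min_{i,\ell}|J_{i\ell}|/(n-1).
\]
By Lemmas \ref{surprise} and \ref{overlap}(a), Assumptions \ref{a2} and \ref{a3} hold uniformly over the design. The benchmark with $\beta_0=1/2$ and uniform $F_1,F_2$ meets all conditions of Theorem \ref{lower}. The minimax rate in this design is thus $n^{-1/2}+\kappa$, with no further conditions.

The design also shows where identification comes from.

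\begin{corollary}\label{single}
In this design there are noise-free anonymous structures, one for each $\beta$ in an interval around $1/2$, with the following property. For every $n$ and $i$, the law of $\big(X,(G_{ij},Z_{ij})_{j\ne i}\big)$ is the same under all of them. Nevertheless $D_n\xrightarrow{p}0$ under each.
\end{corollary}

Any valid bounds based on the law of one agent's choices and realized regressors must contain this whole interval. The parameter is identified by the way different agents treat the same partners, which is what the first step estimates.

\section{Conclusion}

Preferences in a network formation game with fixed effects can be estimated without specifying what agents know about each other's fixed effects. Under overlap and moderate interactions, hidden public information leaves the rate $N^{-1/4}$ unchanged. Private information adds a term of exact order $\kappa$ in the worst case, and private signals without pair-specific noise preserve point identification.

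The analysis keeps three features of Wu's model: the network is dense, the link shocks are logistic, and those shocks are private. The critical value is conservative, and I do not claim that the inequalities are sharp at each noisy structure. The spectral predictor needs only two singular value decompositions and suffices for Theorem \ref{main}(b) and (c). Part (a) uses the least squares predictor, for which I do not give an efficient algorithm.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\subsection{Lemmas}

For a random array $P$, let $\|P\|_2^2=N^{-1}\sum_{i\ne j}\E P_{ij}^2$. For arrays with entries in $[0,1]$, define
\begin{align*}
R_{ij}(P;b)&=b_2P_{ji}+\frac1{n-2}\sum_{k\ne i,j}\big(b_3P_{jk}+b_4P_{ki}P_{kj}\big),\\
\Phi(P)_{ij}&=\Lambda\big(A_i+W_{ij}'\beta_{01}+\E[R_{ij}(P;\beta_0)\mid\F_i]\big).
\end{align*}
Links are independent given $\mathcal H$, so $\E[Z_{ij}'b\mid\mathcal H]=W_{ij}'b_1+R_{ij}(p;b)$. Equilibria therefore correspond to fixed points of $\Phi$.

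\begin{lemma}\label{contraction}
With moderate interactions, $\Phi$ is a contraction with modulus $\lambda$, both in $\|\cdot\|_2$ and in the supremum norm. The equilibrium $p$ exists and is unique, and $\|p-P\|_2\le\|\Phi(P)-P\|_2/(1-\lambda)$ for every $P$.
\end{lemma}
\begin{proof}
Let $d_{ij}=|P_{ij}-P'_{ij}|$. Then
\[
|R_{ij}(P;b)-R_{ij}(P';b)|\le|b_2|d_{ji}+\frac1{n-2}\sum_{k\ne i,j}\big(|b_3|d_{jk}+|b_4|d_{ki}+|b_4|d_{kj}\big).
\]
By Jensen's inequality, the right side has norm at most $\Gamma(b)$ times that of $d$, in either norm. Conditional expectation increases neither norm, and $\Lambda'\le1/4$. The remaining claims follow from the contraction mapping theorem.
\end{proof}

\begin{lemma}\label{prediction}
Set $p_{ii}=0$. Under Assumption \ref{a1}, the spectral and the least squares predictor satisfy, respectively,
\begin{align*}
\|\hat p-p\|_2^2&\le Cn^{-1/2}+\frac CN\,\E\min_{\operatorname{rank}P\le r}\|P-p\|_F^2,\\
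\|\hat p-p\|_2^2&\le Cn^{-1/2}+\frac CN\,\E\min_{P\in\mathcal D}\sum_{i\ne j}(P_{ij}-p_{ij})^2.
\end{align*}
\end{lemma}
\begin{proof}
Condition on $\mathcal H$. Clipping does not increase any off-diagonal error. The squared error of $\hat p$ is thus at most the sum of the squared errors of the two fitted matrices, and it suffices to treat the matrix $\hat P$ fitted to fold $v$.

For the spectral predictor, write the input matrix as $p+\Xi$. The entries of $\Xi$ are independent, centered and bounded by 2, so $\E\|\Xi\|_{op}^2\le Cn$ (Vershynin, 2018, Theorem 4.4.5). For $P$ of rank at most $r$, put $x=\|\hat P-p\|_F$ and $y=\|P-p\|_F$. Optimality of $\hat P$ gives
\[
x^2\le y^2+2\langle\Xi,\hat P-P\rangle\le y^2+2\sqrt{2r}\,\|\Xi\|_{op}(x+y).
\]
Hence $x\le y+2\sqrt{2r}\|\Xi\|_{op}$ and $\E x^2\le2y^2+Cn^{3/2}$.

For least squares, let $\ell(P)=\sum_{i\ne j}(P_{ij}-p_{ij})^2$ and
\[
Y_{ij}(P)=\one\{\chi_{ij}=v\}\big[(G_{ij}-P_{ij})^2-(G_{ij}-p_{ij})^2\big].
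\]
These variables are independent and bounded by 1, with mean $(P_{ij}-p_{ij})^2/2$ and second moment at most $2(P_{ij}-p_{ij})^2$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
\[
\E\exp\Big(\tfrac1{32}\ell(P)-\tfrac18\sum_{i\ne j}Y_{ij}(P)\Big)\le1.
\]
Sum over $P\in\mathcal D$ and apply Jensen's inequality. As $\hat P$ minimizes $\sum Y_{ij}(P)$, this gives $\E\ell(\hat P)\le2\min_{\mathcal D}\ell+32\log|\mathcal D|$. Finally, $\log|\mathcal D|\le Cnm\log m\le Cn^{3/2}$.
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Lemma \ref{surprise}]
I use the bounded differences inequality. If a function of independent arguments changes by at most $c_l$ when argument $l$ changes, its variance is at most $\frac14\sum_lc_l^2$ (Boucheron, Lugosi and Massart, 2013, Corollary 3.2). Fix $S$ and let $Y=\sum_{j\ne i}h_jZ_{ij}'b$. We must bound the variance of $Y$ given $(\F_i,\varepsilon_i)$. Changing row $l\ne i$ of $G$ changes $Y$ by at most $\Gamma(b)\le\sqrt6\|b\|$. In case (b) the rows are conditionally independent, and the claim follows.

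In case (a), Lemma \ref{contraction} gives existence and uniqueness. Given $\xi_i$, the pairs $(\xi_l,s_{il})$ are independent across $l$. So under $i$'s posterior the types $\xi_l$ are independent, with laws $\Pi_{il}(\cdot\mid\xi_i,s_{il})$, and the $\eta_{kl}$ with $k\ne i$ remain independent uniforms. Fix versions of these kernels, so that $\Phi$ acts pointwise on strategies.

\emph{Step 1. Signals about third parties have little influence.} Put $\omega=\lambda/(1-\lambda)$. Let $\mathcal K$ be the set of arrays in which $P_{jk}$ is a function of $(\xi_j,(s_{jl})_l)$ that changes by at most $\omega/(n-2)$ when one signal $s_{jl}$, $l\ne k$, changes. This set is nonempty and closed under uniform limits. Let $\zeta_l=(\xi_l,(\eta_{kl})_{k\ne l})$. For an agent $j\ne l$, a change in $\zeta_l$ affects only $s_{jl}$. Thus, for $P\in\mathcal K$ and $l\notin\{i,j\}$, it changes $R_{ij}(P;b)$ by at most
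\begin{equation}\label{osc}
\frac{|b_2|\omega+|b_3|(1+\omega)+|b_4|(1+2\omega)}{n-2}\le\frac{\Gamma(b)(1+\omega)}{n-2}.
\end{equation}
Here the terms with $k=l$ have been bounded by 1. A change in $s_{il}$ alters only the factor $\Pi_{il}$ of $i$'s product posterior. It therefore changes $\Phi(P)_{ij}$ by at most $\lambda(1+\omega)/(n-2)=\omega/(n-2)$. So $\Phi$ maps $\mathcal K$ into itself, and $p\in\mathcal K$.

\emph{Step 2. The variance.} Condition on $(\F_i,\varepsilon_i)$. Drop $\eta_{il}$ from $\zeta_l$, since it affects no row other than $i$. Given also $(\zeta_l)_{l\ne i}$, row $l$ depends only on $(\eta_{li},\varepsilon_l)$. The rows are then independent, and the variance of $Y$ is at most $(n-1)\Gamma(b)^2/4$.

The corresponding conditional mean of $Y$ is a constant plus the integral of $\sum_jh_jR_{ij}(p;b)$ over $(\eta_{li})_l$. A change in $\zeta_l$ moves the term $j=l$ by at most $\Gamma(b)$, and each other term by at most (\ref{osc}). The total is at most $2\Gamma(b)/(1-\lambda)$. The variance of this conditional mean is thus at most $(n-1)\Gamma(b)^2/(1-\lambda)^2$. The two parts sum to at most $7.5(n-1)\|b\|^2/(1-\lambda)^2$.
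\end{proof}

\begin{proof}[Proof of Theorem \ref{coverage}]
Fix a predictor and let $t_{ij}=\Lambda^{-1}(\hat p_{ij})$. By Lemma \ref{identity},
\begin{equation}\label{decomp}
M^\pm_{i\ell}(\beta_0,A_i)=\Psi^\pm_{i\ell}+e^\pm_{i\ell},
\end{equation}
where $\Psi^\pm_{i\ell}\ge0$ collects the terms containing $\psi$. The weights $G_{ij}\one\{j\in J_{i\ell}\}$ and $(1-G_{ij})\one\{j\in J_{i\ell}\}$ are known to agent $i$. By Assumption \ref{a2}, the forecast error part of $e^\pm_{i\ell}$ has $L^2$ norm at most $V\|\beta_0\|/\sqrt{n-1}$.

Split the remaining part by fold. Condition on $\mathcal H$, on $\chi$ and on the links in the other fold. The variables $G_{ij}-p_{ij}$ are then independent and centered, with variance at most $1/4$. Their coefficients are fixed and bounded by $1+2\tau+e^\tau$. Each fold therefore contributes at most $(1+2\tau+e^\tau)/(2\sqrt{n-1})$ to the $L^2$ norm.

It follows that $e_n=n^{-1}\sum_{i,\ell}(|e^+_{i\ell}|+|e^-_{i\ell}|)$ has $L^2$ norm at most $K/\sqrt{n-1}$. Choosing $a=A_i$ shows that $Q_n(\beta_0;\hat p)\le e_n$. Hence $\E Q_n(\beta_0)^2\le K^2/(n-1)$, and Markov's inequality completes the proof.
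\end{proof}

\begin{proof}[Proof of Lemma \ref{overlap}]
Let $\bar z$ bound $\|Z_{ij}\|$ and let $\|b\|=1$. The function minimized in $H_n$ or $\bar H_n$ is nondecreasing for $a\ge\bar z$ and nonincreasing for $a\le-\bar z$. So we may restrict to $|a|\le\bar z$.

(a) The difference between $B^+_{i\ell}$ and its counterpart in $\bar H_n$ is
\[
\frac1{n-1}\sum_{j\in J_{i\ell}}\big[G_{ij}(Z_{ij}-\bar Z_{ij})'b+(G_{ij}-p_{ij})(\bar Z_{ij}'b+a)\big].
\]
This is linear in $(b,a)$. Its coefficients have $L^2$ norm at most $Cn^{-1/2}$, by Assumption \ref{a2} and conditional independence. The same holds for $B^-_{i\ell}$, and (a) follows.

(b) In a benchmark, $p_{ij}$ and $\bar Z_{ij}$ are constant on each cell $J_{i\ell}$. Therefore
\[
\bar H_n(b)\ge\frac{\Lambda(-\tau)}N\sum_i\min_{|a|\le\bar z}\sum_{j\ne i}|\bar Z_{ij}'b+a|\ge\frac{\Lambda(-\tau)}{2\bar z}\,b'\Sigma_nb.
\]
Put $c_0=\Lambda(-\tau)c_1/(6\bar z)$. By (a) and Lemma \ref{surprise}(b), $\hat c_n\ge2c_0$ with probability tending to one.

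In the second structure, define $G^0_{ij}=\one\{\theta_{X_iX_j}+A_i+\varepsilon_{ij}\ge0\}$. Then $(X,G^0)$ has the benchmark law. Given $\mathcal H$, the variables $|G_{ij}-G^0_{ij}|$ are independent with means $|p_{ij}-\Lambda(\theta_{X_iX_j}+A_i)|$. Their average $d$ is thus at most $2\epsilon$ with probability tending to one. The average of $\|Z_{ij}(G)-Z_{ij}(G^0)\|$ is at most $4d$, so $|\hat c_n(G)-\hat c_n(G^0)|\le Cd$. Take $\epsilon=c_0/(2C)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{radius}]
Use the predictor that attains $\Delta_n$, and let $b=\beta-\beta_0$. The moments are affine:
\[
M^\pm_{i\ell}(\beta,a)=M^\pm_{i\ell}(\beta_0,A_i)\pm B^\pm_{i\ell}(b,a-A_i).
\]
We have $[x+y]_-\ge[y]_--|x|$, and $H_n$ is positively homogeneous. With (\ref{decomp}), this gives, for every $\beta$,
\[
\hat c_n\|b\|\le H_n(b)\le Q_n(\beta;\hat p)+e_n+\frac1n\sum_{i,\ell}(\Psi^+_{i\ell}+\Psi^-_{i\ell}).
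\]
Since $|t_{ij}|,|u_{ij}|\le\tau$, we have $\psi(\pm(t_{ij}-u_{ij}))\le C(\hat p_{ij}-p_{ij})^2$. So the last term has expectation at most $C\Delta_n$. For $\beta\in CS_n\cup\{\hat\beta\}$,
\[
Q_n(\beta;\hat p)\le2Q_n(\beta)\le2Q_n(\beta_0)+2K/\sqrt{\alpha(n-1)}.
\]
Take the supremum over such $\beta$ and then expectations. The proof of Theorem \ref{coverage} bounds $\E e_n$ and $\E Q_n(\beta_0)$ by $Cn^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{surprise} and Theorem \ref{radius}, it suffices to bound $\Delta_n$.

\emph{Part (a).} Let $F_j$ be the law of $A_j$ given $S$. Put $\theta=\theta(\beta_0,F)$, which is a function of $S$, and $P^0_{ij}=\Lambda(\theta_{ij}+A_i)$. Let $d_{ij}=\sup_a|\Pr(A_j\le a\mid\F_i)-F_j(a)|$. For an increasing function $g$ with values in $[0,1]$, integration by parts gives $|\E[g(A_j)\mid\F_i]-\int g\,dF_j|\le d_{ij}$. The functions $\Lambda(\theta_{jk}+\cdot)$ and their products are of this kind. Comparing $\Phi(P^0)$ with (\ref{public}),
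\[
|\Phi(P^0)_{ij}-P^0_{ij}|\le\frac14\Big[(|\beta_{02}|+|\beta_{03}|)d_{ij}+\frac{|\beta_{04}|}{n-2}\sum_{k\ne i,j}d_{ik}\Big].
\]
The right side has norm at most $\lambda\sqrt{\kappa_n}$. By Lemma \ref{contraction}, $\|p-P^0\|_2^2\le C\kappa_n$.

Next replace $F_j$ by equal masses at its quantiles of order $1/m,\dots,m/m$, rounded to $\mathbb A_m$. This changes the integral of any 1-Lipschitz function by at most $(2\bar a+1)/m$. Round $\beta_0$ to $\mathbb B_m$ and each $A_i$ to $\mathbb A_m$. The right side of (\ref{public}) changes by at most $C/m$, uniformly in $\theta$, and hence so does its fixed point. Some member of $\mathcal D$ is therefore within $C/m$ of $P^0$ in every entry. Lemma \ref{prediction} gives $\Delta_n\le C(n^{-1/2}+\kappa_n)$.

\emph{Part (b).} I first construct a limiting strategy. For a function $\pi$ with values in $[0,1]$, write $\pi_{ij}=\pi(\xi_i,S_j,s_{ij})$ and $y_{ijk}=\beta_{02}\pi_{ji}+\beta_{03}\pi_{jk}+\beta_{04}\pi_{ki}\pi_{kj}$. The equation
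\[
\pi_{12}=\Lambda\big(A_1+W_{12}'\beta_{01}+\E[y_{123}\mid\xi_1,S_2,s_{12}]\big)
\]
does not involve $n$. Its right side is a contraction in the essential supremum norm, so it has a solution $\pi$.

Given $(\xi_i,\xi_j,\eta_{ij},\eta_{ji})$, the $y_{ijk}$ are bounded and i.i.d.\ across $k$, with some mean $\bar y_{ij}$. Their average $R_{ij}(\pi;\beta_0)$ is within $Cn^{-1/2}$ of $\bar y_{ij}$ in $L^2$. Given $\xi_i$, the variables $(S_k,s_{ik})_{k\ne i,j}$ are independent of $(\xi_j,\eta_{ij},\eta_{ji})$. Thus $\E[\bar y_{ij}\mid\F_i]=\E[y_{ijk}\mid\xi_i,S_j,s_{ij}]$. It follows that $\|\Phi(\pi)-\pi\|_2\le Cn^{-1/2}$, and Lemma \ref{contraction} gives $\|p-\pi\|_2\le Cn^{-1/2}$.

In a noise-free structure $\pi_{ij}$ is a function of $(\xi_i,\xi_j)$, so $\nu_n\le C/n$. In general, let $P(\xi_i,\xi_j)=\E[\pi_{ij}\mid\xi_i,\xi_j]$. Then $\|p-P\|_2\le\sqrt{\nu_n}+Cn^{-1/2}$.

The kernel $P$ is bounded. It has a singular value expansion $P(x,y)=\sum_k\gamma_k\phi_k(x)\varphi_k(y)$ with $\sum_k\gamma_k^2\le1$, where both systems are orthonormal under the type distribution. Let $P_r$ be the sum of the first $r$ terms. The matrix $P_r(\xi_i,\xi_j)$ has rank at most $r$. Off the diagonal, its mean squared distance from $P$ is $\sum_{k>r}\gamma_k^2$. For the diagonal, note that $\sum_k\gamma_k^2\phi_k(x)^2=\E P(x,\xi_2)^2\le1$ for almost every $x$. By Cauchy--Schwarz, $\E P_r(\xi_i,\xi_i)^2\le\E\sum_{k\le r}\varphi_k(\xi_i)^2\le r$. Lemma \ref{prediction} now gives
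\[
\Delta_n\le C\Big(n^{-1/2}+\nu_n+\sum_{k>r}\gamma_k^2\Big)=C\nu_n+o(1).
\]

\emph{Part (c).} Set $\theta_{st}=0$ for any pair of attribute values that does not occur. The matrix $\Lambda(\theta_{X_iX_j}+A_i)$ has at most $T\le r$ distinct columns and equals $p$ off the diagonal. Apply Lemma \ref{prediction}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Condition on $X$. Constants may now depend on the given sequence, but not on $n$, $X$ or $\delta$.

\emph{Part (a).} I change the distribution of the fixed effects so that all beliefs shrink by a common factor. Let $\mathcal V_s$ be the space of functions
\[
g(a)=\frac{q(e^a)}{\prod_{t=1}^T(1+e^{\theta_{st}+a})^2},\qquad q\text{ a polynomial of degree at most }2T.
\]
It contains the constant 1, for which $q(0)=1$. It also contains each $\Lambda(\theta_{st}+a)$ and each product of two of these, for which $q(0)=0$. The denominator is bounded above and below on $[-\bar a,\bar a]$, and $F_s$ has at least $2T+1$ support points. So the $L^2(F_s)$ norm of $g$ is equivalent to the norm of the coefficients of $q$, uniformly over $|\theta_{st}|\le\tau$. By the Riesz representation theorem there is $\phi_s\in\mathcal V_s$, with $|\phi_s|\le C$ on $[-\bar a,\bar a]$, such that
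\[
\int g\phi_s\,dF_s=\int g\,dF_s-q(0)\qquad\text{for all }g\in\mathcal V_s.
\]
Taking $g=1$ shows that $dF_s^h=(1-h\phi_s)\,dF_s$ is a probability distribution for small $h>0$.

Keep the strategies $\theta$ fixed and replace $F_s$ by $F^h_s$. The expectation of each of the three network statistics is multiplied by $1-h$. Divide $\beta_{02},\beta_{03},\beta_{04}$ by $1-h$. Then $\theta$ is again an equilibrium, and the law of $G$ given $A$ is unchanged. The Kullback--Leibler divergence between the two laws of $A$ is at most $\sum_ih^2\int\phi_{X_i}^2\,dF_{X_i}\le Cnh^2$. Take $h$ to be a small multiple of $n^{-1/2}$ and apply Pinsker's inequality. The new benchmark satisfies the rank condition with $c_1/4$, so Lemma \ref{overlap}(b) gives overlap.

\emph{Part (b), Step 1. The signals.} Let $\xi_j$ be uniform on $[0,1]$, $A_j=F_{X_j}^{-1}(\xi_j)$ and $I_j=\one\{\xi_j>1/2\}$. With probability $1-\delta$, independently of types, $s_{ij}$ is empty. Otherwise it is a number $x\in[0,1]$, drawn with density $2x\rho(x)$ if $I_j=1$ and $2(1-x)\rho(x)$ if $I_j=0$. The function $\rho>0$ may depend on $(X_i,X_j,\xi_i)$ and must satisfy
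\begin{equation}\label{dens}
\int_0^1x\rho(x)\,dx=\int_0^1(1-x)\rho(x)\,dx=\tfrac12.
\end{equation}
Let $x_{ij}$ equal the signal, or $1/2$ if it is empty. By Bayes' rule, $\Pr(I_j=1\mid\F_i)=x_{ij}$ for every such $\rho$, and $\xi_j$ remains uniform within each half of $[0,1]$.

\emph{Step 2. The structure $\mathcal S(\beta_0,\delta)$.} Take $\rho=1$. Since $\beta_{03}=\beta_{04}=0$, the map $\Phi$ preserves arrays whose $(i,j)$ entry is a common function of $(X_i,X_j,\xi_i,s_{ij})$. The equilibrium therefore has this form, with a function that does not depend on $n$. Given $\xi$, links are independent with probabilities $P_{ij}(\xi_i,I_j)=\E[p_{ij}\mid\xi]$. Agent $i$'s expectation of $G_{ji}$ is $y_{ij}(x_{ij})$, where $y_{ij}$ is the affine function with
\[
y_{ij}(\iota)=\E[P_{ji}(\xi_j,I_i)\mid\xi_i,\ I_j=\iota],\qquad\iota=0,1.
\]
Hold these functions fixed, and define $g_\beta(x)=\Lambda(A_i+W_{ij}'\beta_1+\beta_2y_{ij}(x))$. Then $p_{ij}=g_{\beta_0}(x_{ij})$.

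Let $d$ be the supremum distance between the $P_{ij}$ and the benchmark probabilities $\Lambda(\theta_{X_iX_j}+A_i)$. After an empty signal, $p_{ij}$ is within $\lambda d$ of its benchmark value. Hence $d\le\delta+\lambda d$, that is, $d\le\delta/(1-\lambda)$. No $F_s$ is degenerate, so the mean of $\Lambda(\theta_{X_jX_i}+A_j)$ given $I_j=1$ exceeds its mean given $I_j=0$ by at least some $c_2>0$. For small $\delta_0$,
\begin{equation}\label{slope}
y_{ij}(1)-y_{ij}(0)\ge c_2-2d\ge c_2/2.
\end{equation}
The share of nonempty signals is at most $2\delta_0$ with probability tending to one, uniformly in $\delta$. So Lemma \ref{overlap}(b) gives overlap when $\delta_0$ is small.

\emph{Step 3. The structure $\mathcal S(\beta,\delta)$.} Take $c$ small enough that $\beta\in\mathbb B$ and $|\beta_{02}|/2\le|\beta_2|\le4\lambda$. I seek $\rho$ satisfying (\ref{dens}) and
\begin{equation}\label{match}
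(1-\delta)g_\beta(\tfrac12)+2\delta\int_0^1\upsilon\,g_\beta\,\rho\,dx=(1-\delta)g_{\beta_0}(\tfrac12)+2\delta\int_0^1\upsilon\,g_{\beta_0}\,dx
\end{equation}
for both $\upsilon(x)=x$ and $\upsilon(x)=1-x$. The two right sides are $P_{ij}(\xi_i,1)$ and $P_{ij}(\xi_i,0)$. Put
\[
v(x)=\big(x,\ 1-x,\ xg_\beta(x),\ (1-x)g_\beta(x)\big)'.
\]
The four conditions take the form $\int v(\rho-1)\,dx=z$, with $\|z\|\le C\|\beta-\beta_0\|/\delta\le Cc$.

By (\ref{slope}), $g_\beta(x)=\Lambda(k_0+k_1x)$, where $(k_0,k_1)$ lies in a fixed compact set on which $k_1\ne0$. Such a function is not rational in $x$, so the four components of $v$ are linearly independent. By compactness, the smallest eigenvalue of $\Omega=\int vv'\,dx$ is bounded away from zero. Hence $\rho=1+v'\Omega^{-1}z$ solves the four conditions, and $\rho\ge1/2$ when $c$ is small.

Use these signals and the strategies $p_{ij}=g_\beta(x_{ij})$. By (\ref{match}), links are independent given $\xi$ with the same probabilities $P_{ij}$ as in Step 2. So the law of $(X,G)$ is unchanged, and with it the law of $\hat c_n$. Since $P_{ji}$ is unchanged, agent $i$'s expectation of $G_{ji}$ is again $y_{ij}(x_{ij})$. The strategies are therefore an equilibrium at $\beta$.
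\end{proof}

\begin{proof}[Proof of Corollary \ref{single}]
Start from the structures $\mathcal S(\beta,\delta_0)$ with $|\beta-1/2|\le c\delta_0$. Enlarge the type of agent $i$ to $(X_i,\xi_i,o_i,o_i')$, where $o_i$ and $o'_i$ are further independent uniforms. Replace $\eta_{ij}$ by $o_i+o'_j$ modulo 1. The resulting structures are anonymous and noise-free.

Given $X$ and the type of agent $i$, the triples $(\xi_j,\eta_{ij},\eta_{ji})$, $j\ne i$, are still i.i.d.\ uniform on $[0,1]^3$. Agent $i$'s beliefs about $G_{ji}$ under the old strategies are thus unchanged, so these strategies remain the equilibrium. The law of $(X,(G_{ij},G_{ji})_{j\ne i})$ is also unchanged, and by Theorem \ref{lower}(b) it does not depend on $\beta$. Overlap holds throughout the design, so Theorem \ref{main}(b) gives $D_n\xrightarrow{p}0$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

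Bergemann, D. and S. Morris (2016). Bayes correlated equilibrium and the comparison of information structures in games. \emph{Theoretical Economics} 11, 487--522.

Boucheron, S., G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.

Breza, E., A. G. Chandrasekhar and A. Tahbaz-Salehi (2018). Seeing the forest for the trees? An investigation of network knowledge. arXiv:1802.08194.

Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. \emph{Annals of Statistics} 43, 177--214.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21, C1--C68.

Dickstein, M. J. and E. Morales (2018). What do exporters know? \emph{Quarterly Journal of Economics} 133, 1753--1801.

Gao, W. Y. and M. Li (2026). Single-network finite-sample inference in strategic network formation models. arXiv:2607.27505.

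Gao, W. Y., M. Li and Z. Xu (2026). Tractable identification of strategic network formation models with unobserved heterogeneity. arXiv:2603.08634.

Graham, B. S. (2017). An econometric model of network formation with degree heterogeneity. \emph{Econometrica} 85, 1033--1063.

Grieco, P. L. E. (2014). Discrete games with flexible information structures: An application to local grocery markets. \emph{RAND Journal of Economics} 45, 303--340.

Gualdani, C. and S. Sinha (2019). Identification in discrete choice models with imperfect information. arXiv:1911.04529.

Kalouptsidi, M., P. T. Scott and E. Souza-Rodrigues (2021). Linear IV regression estimators for structural dynamic discrete choice models. \emph{Journal of Econometrics} 222, 778--804.

Leung, M. P. (2015). Two-step estimation of network-formation models with incomplete information. \emph{Journal of Econometrics} 188, 182--195.

Magnolfi, L. and C. Roncoroni (2023). Estimation of discrete games with weak assumptions on information. \emph{Review of Economic Studies} 90, 2006--2041.

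Porcher, C., E. Morales and T. Fujiwara (2024). Measuring information frictions in migration decisions: A revealed-preference approach. NBER Working Paper 32413.

Ridder, G. and S. Sheng (2020). Estimation of large network formation games. arXiv:2001.03838.

Song, K. (2014). Econometric inference on large Bayesian games with heterogeneous beliefs. arXiv:1404.2015.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Wu, S. (2024). Two-step estimation of network formation models with unobserved heterogeneities and strategic interactions. arXiv:2404.12581.

\endgroup
\end{document}
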